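# CONSTANT GAIN STOCHASTIC APPROXIMATIONS WITH HÖLDER UPDATES: THE DIFFUSION LIMIT AND THE ARITHMETIC OF AN ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, for small gain $a$, the algorithm

$$X_{n+1}=X_n+a[g(X_n)+f(X_n,\xi_n)+\zeta_n].\tag{*}$$

The sequence $\{\xi_n\}$ is dependent, but is not influenced by the iterates. The $\zeta_n$ are i.i.d., centered, square integrable and independent of $\{\xi_n\}$; they may be zero. For twice differentiable $f$ and $g$, Kushner and Huang showed that the normalized error about a stable root $\theta$ of $g$ tends to a stationary linear diffusion. We keep their Liapunov function and the invariance principle for $f(\theta,\xi_n)$, and take $g$ Lipschitz near $\theta$ and differentiable at $\theta$. Of $f$, and of the summed conditional expectations of the noise, we ask only for Hölder continuity with exponent $s$ and suitable growth.

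The limit then persists whenever $s>(1+\nu)/(3+2\nu)$. Here $\nu\in[0,\infty]$ is the polynomial rate at which the modulus of the characteristic function of $\zeta_n$ can return to 1. If $\zeta_n$ has an atom and a nonsingular covariance, this exponent is exact: for each smaller $s$ the limit fails for some 1-dependent, nonstationary $\{\xi_n\}$. For a scalar $\zeta_n$ with $M\ge3$ values, the critical exponent is $M/(3M-2)$ for almost every configuration of the values, and $1/2$ when they lie in an arithmetic progression.

## 1. Introduction

In [1], Kushner and Huang treated the recursion

$$X_{n+1}=X_n+a[g(X_n)+f(X_n,\xi_n)]\tag{1.1}$$

with a constant gain and bounded, dependent noise. Their main result ([1], Theorem 2) says that, after a transient, the interpolation of $(X_n-\theta)/\sqrt a$ converges weakly to a stationary Gauss–Markov process. They require two bounded $x$-derivatives of $f$. This paper asks how little smoothness will do.

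Smoothness matters because $X_n$ and $\xi_n$ are correlated. The standard remedy [2] writes the noise as a martingale difference plus a telescoping term, using a corrector $v_n(x)$ (for Markov noise, a solution of Poisson's equation). This leaves the error $v_{n+1}(X_{n+1})-v_{n+1}(X_n)$ at each step. If the corrector has Hölder exponent $s$, the error is $O(a^s)$, and it has to be $o(\sqrt a)$. So the method needs $s>1/2$.

The closest published result that we know is Fort's central limit theorem for decreasing gains and controlled Markov noise, which assumes an exponent above $1/2$ ([3], condition A3(d)). Discontinuous updates can be handled when conditional expectation restores enough regularity [3], [4], [5]. Recent work on constant gains gives rates of Gaussian approximation for additive noise [6], for contractive mean fields with Markov noise [7], and for paths of smooth gradient algorithms with independent data [8]. We know of no published theorem of this type which lets the corrector have an exponent of $1/2$ or less.

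We single out a part of the noise which is additive and independent of the rest, such as a measurement error or an injected perturbation:

$$X_{n+1}=X_n+a[g(X_n)+f(X_n,\xi_n)+\zeta_n],\qquad X_n\in\mathbb R^d.\tag{1.2}$$

The $\zeta_n$ are i.i.d. with law $\mu$, mean zero and finite covariance $\Sigma$. The choice $\zeta_n\equiv0$ gives (1.1).

Section 4 attaches to every such $\mu$ an explicit number $s_*(\mu)\in[1/4,1/2]$. Under the stability and dependence conditions (C1)–(C6) below, the diffusion limit holds for every Hölder exponent $s>s_*(\mu)$ (Theorem 2). This contains Theorem 2 of [1]. For a class of laws which includes every law with an atom and nonsingular covariance, the limit can fail for every $s<s_*(\mu)$ (Theorem 3). Some exact values for $d=1$ follow.

| Law of $\zeta_n$ | Critical exponent |
|---|---|
| lattice, not constant | $1/2$ |
| three values, ratio of the gaps irrational and algebraic | $3/7$ |
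| $M\ge3$ values, almost every configuration | $M/(3M-2)$ |
| an atom and an absolutely continuous part | $1/3$ |
| centered gamma of shape $\sigma<1/2$ | $1/(3+2\sigma)$ |
| Gaussian | $1/4$ |

Thus a noise with only three values can break the barrier $1/2$, and whether it does depends on its arithmetic. We do not treat the endpoint $s=s_*$, rates of convergence, or noise whose law depends on the iterates.

Several tools are borrowed. The perturbed Liapunov function is that of [1], and the corrector goes back to Gordin [9]; see also [2]. Comparison with a frozen process, in order to exploit smoothing by noise, is the idea of Fournier and Printems [10]; see also [11]. Regularization by Brownian noise in averaging problems is studied in [12]. The index $\nu$ expresses the weak Cramér condition of [13], whose link with Diophantine approximation appears in [13], [14]. The counterexample is a discrete version of stochastic Stokes drift [15].

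The main new estimate is Lemma 2. It shows that a noise with no density still damps high frequencies when it alternates with nonlinear maps that distort slowly. The frequency localization used there is in the spirit of paracomposition [16].

Sections 2 and 3 deal with stability, and Section 4 defines $s_*$. The limit theorem is in Section 5, and the estimate on which it rests is proved in Section 6. Section 7 proves sharpness, and Section 8 computes the examples.

## 2. Assumptions for Section 3

We take $\theta=0$ and $X_0$ nonrandom, and write $L=\log(1/a)$. The letters $K$ and $c$ stand for positive constants, independent of $a,n,x,\xi$ and of the sample point, which may differ between occurrences. The gain is always small. We write $\|\cdot\|$ for the norm of $L^2(P)$.

The sequence $\{\xi_n\}$ takes values in a standard Borel space and is independent of $\{\zeta_n\}$. It may depend on $a$ and need not be stationary. Let $\mathcal F_n$ be generated by the $\xi_i,\zeta_i$ with $i<n$, and let $E_n$ denote conditioning on $\mathcal F_n$. We use regular conditional distributions, and each bound below is to hold w.p.1 for all $x,y$ at once. An exponent $s\in(0,1)$ is fixed.

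**C1.** $f$ and $g$ are measurable and $g(0)=0$. The function $g$ is Lipschitz near $0$ and differentiable at $0$, with Jacobian $H$.

**C2.** There is a $C^2$ function $V\ge0$ with bounded Hessian, bounded away from zero outside each neighborhood of $0$, such that $V(x)=x'Qx+o(|x|^2)$ with $Q$ positive definite. For some $\gamma>0$,

$$V_x'g\le-\gamma V,\qquad |f(x,\xi)|^2+|g(x)|^2\le K(1+V(x)).$$

**C3.** $\sum_{i\ge n}|E_nV_x'(x)f(x,\xi_i)|\le K(1+V(x))$. The function $\Pi_n(x)=\sum_{i\ge n}E_nV_x'(x)f(x,\xi_i)$ satisfies

$$|\Pi_n(x)-\Pi_n(y)|\le K(1+V(x)+V(y))^{1-s/2}|x-y|^s.$$

*Remarks on (C1)–(C3).* A nonnegative function with bounded Hessian has $|V_x|^2\le KV$, so $\sqrt V$ is Lipschitz. Conditions (C1) and (C2) follow from (A2)–(A5) of [1].

Conditions (A6) and (A7) of [1] bound $\Pi_n$ by $K(1+V)$ and its gradient by $K(1+V)^{1/2}$. They imply (C3) for every $s$: use the gradient bound when $|x-y|^2\le1+V(x)$, and the other bound otherwise.

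Finally, $V_x=2Qx+o(|x|)$ gives $2x'QHx\le-\gamma x'Qx$. Hence $|e^{Ht}|\le Ke^{-\gamma t/2}$.

## 3. A Preliminary Stability Estimate

**Theorem 1.** *Assume (C1)–(C3), and let $0<\gamma_1<\gamma$. For all $m,k\ge0$ and $\varepsilon>0$,*

$$EV(X_m)\le K(e^{-\gamma_1am}+a^s),\tag{3.1}$$

$$P\Big\{\max_{m\le n\le m+k}V(X_n)\ge\varepsilon\Big\}\le K\,(EV(X_m)+a+ka^{1+s})/\varepsilon.\tag{3.2}$$

*Proof.* Put $\bar V=1+V(X_n)$. By (C2), $|X_{n+1}-X_n|\le Ka\bar V^{1/2}(1+|\zeta_n|)$, and so $1+V(X_{n+1})\le K\bar V(1+|\zeta_n|)^2$. Then (C3) and Taylor's formula give

$$E_n|\Pi_{n+1}(X_{n+1})-\Pi_{n+1}(X_n)|\le Ka^s\bar V,$$

$$E_nV(X_{n+1})\le(1-\gamma a)V(X_n)+aE_nV_x'(X_n)f(X_n,\xi_n)+Ka^2\bar V.$$

Also $E_n\Pi_{n+1}(x)=\Pi_n(x)-E_nV_x'(x)f(x,\xi_n)$.

Choose $K_1$ with $|\Pi_n|\le K_1(1+V)$, and let $\hat V_n=V(X_n)+a\Pi_n(X_n)+K_1a$. This lies between $(1-K_1a)V(X_n)$ and $(1+K_1a)V(X_n)+2K_1a$. The three relations above yield

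$$E_n\hat V_{n+1}\le(1-\gamma_1a)\hat V_n+Ka^{1+s}.$$

Iteration gives (3.1). The maximal inequality for the nonnegative supermartingale $\hat V_n+Ka^{1+s}(m+k-n)$ gives (3.2). Q.E.D.

## 4. Remarks on the Law of $\zeta_n$

Let $\hat\mu(u)=Ee^{iu'\zeta_0}$, and define

$$\nu(\mu)=\limsup_{|u|\to\infty}\frac{-\log(1-|\hat\mu(u)|)}{\log|u|}\in[0,\infty].$$

Let $\sigma(\mu)$ be the supremum of the $\sigma\in[0,1/2]$ for which

$$\|\mu(\cdot+h)-\mu\|_{TV}\le K_\sigma|h|^\sigma\quad\text{for all }h\ne0.\tag{4.1}$$

Set

$$s_*(\mu)=\frac{1+\nu(\mu)}{3+2\nu(\mu)+2\sigma(\mu)},\qquad s_*(\mu)=\tfrac12\ \text{ if }\nu(\mu)=\infty.\tag{4.2}$$

(i) Taking $h=\pi u/|u|^2$ in (4.1) shows that $|\hat\mu(u)|\le K|u|^{-\sigma}$. So $\sigma(\mu)>0$ forces $\nu(\mu)=0$, and $1/4\le s_*\le1/2$.

(ii) If $\mu$ has an atom at $z$, the mean of $\hat\mu(u)e^{-iu'z}$ over large cubes tends to $\mu\{z\}$. Hence $\limsup_{|u|\to\infty}|\hat\mu(u)|>0$, and $\sigma(\mu)=0$.

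(iii) Suppose that $\nu(\mu)<\nu<\infty$, or that $\sigma(\mu)>0$ and $\nu=0$. Then

$$1-|\hat\mu(u)|\ge c\min(|u|^2,|u|^{-\nu})\quad\text{for all }u\ne0.\tag{4.3}$$

For large $u$ this follows from the definition or from (i). If $|\hat\mu(u)|=1$ at some $u\ne0$, the same would hold at all integer multiples of $u$, which is excluded. In particular $\Sigma$ is nonsingular, which gives (4.3) for small $u$. Continuity covers the remaining range.

## 5. The Main Limit Theorem

Fix a ball $\mathcal B=\{|x|\le2r\}$ on which $g$ is Lipschitz. On $\mathcal B$ we write $f=f_1+f_2$, where $f_1$ is the rough part. The smooth part $f_2$ needs less mixing. It is included so that the theorem contains that of [1], and it may be taken to be zero.

**C4.** On $\mathcal B$, $\sum_{i\ge n}|E_nf_1(x,\xi_i)|\le K$. Both $f_1(\cdot,\xi)$ and

$$v_n(x)=\sum_{i\ge n}E_nf_1(x,\xi_i)$$

are Hölder continuous with exponent $s$ and constant $K$.

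**C5.** On $\mathcal B$, $f_2(\cdot,\xi)$ has Lipschitz constant $K$, and $|f_2(x,\xi)-J(\xi)x|\le K|x|^2$ for a matrix function $J$. The series $\Pi_n^*(x)=\sum_{i\ge n}E_nV_x'(x)f_2(x,\xi_i)$ has absolute sum at most $K$, and $\Pi_n^*$ has Lipschitz constant $K$. For each $T$,

$$a\max_{k\le T/a}\Big|\sum_{i=n}^{n+k}J(\xi_i)\Big|\to0$$

in probability, uniformly in $n$.

**C6.** There is a matrix $R$ such that, for all choices of integers $n_a\ge0$, the process $\sqrt a\sum_{0\le i<[t/a]}f(0,\xi_{n_a+i})$ converges weakly to a Wiener process with covariance $Rt$.

*Remarks on (C4)–(C6).* Suppose that $Ef(x,\xi_n)=0$, that $f(\cdot,\xi)$ is uniformly $s$-Hölder on $\mathcal B$, and that $\{\xi_n\}$ is $\phi$-mixing with $\sum\phi_i<\infty$ uniformly in $a$. Then (C4) and (C5) hold with $f_2=0$. If $\{\xi_n\}$ is also stationary and does not depend on $a$, then (C6) follows from Gordin's decomposition and the invariance principle for stationary ergodic martingale differences ([17], Theorem 23.1).

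Under (A1)–(A12) of [1], take $f_1=f(0,\xi)$ and $J=f_x(0,\xi)$. The second bound in (A7), at $x=0$, gives (C4). Condition (C5) follows from (A5)–(A8) and (A12), since $\Pi_n^*=\Pi_n-V_x'v_n$. Condition (C6) is derived from (A9)–(A11) in Part 3 of the proof of Theorem 2 there. Thus the hypotheses of [1] imply ours for every $s<1$. The integers $N_a$ of [1] satisfy (5.1) below, with lower limit at least 2.

**Theorem 2.** *Assume (C1)–(C6) with $s>s_*(\mu)$, and let*

$$\liminf_{a\to0}\gamma aN_a/L>1.\tag{5.1}$$

*Then $U^a(t)=X_{N_a+[t/a]}/\sqrt a$ converges weakly in $D^d[0,\infty)$ to the stationary solution of*

$$dU=HU\,dt+dW,\qquad \operatorname{Cov}W(t)=(R+\Sigma)t.\tag{5.2}$$

The proof uses a truncated system. Multiply $g,f_1,f_2$ by a smooth cutoff which equals 1 on $\{|x|\le r\}$ and is supported inside $\mathcal B$. This multiplies $v_n$ and $\Pi_n^*$ by the same cutoff. We keep the same names and put

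$$G_n=g+f_2(\cdot,\xi_n),\qquad h_n=G_n+f_1(\cdot,\xi_n),\qquad \psi_n=f_1(\cdot,\xi_n)+v_{n+1}-v_n.$$

On all of $\mathbb R^d$ these functions and $v_n$ are uniformly bounded and $s$-Hölder, and $G_n$ is uniformly Lipschitz. Also $E_n\psi_n(x)=0$.

The truncated system is $X_{n+1}=X_n+a[h_n(X_n)+\zeta_n]$, started at any time $m_0$ from any $\mathcal F_{m_0}$-measurable point. With $B_n=v_{n+1}(X_{n+1})-v_{n+1}(X_n)$, it satisfies

$$X_{n+1}+av_{n+1}(X_{n+1})=X_n+av_n(X_n)+a[G_n(X_n)+\psi_n(X_n)+\zeta_n+B_n].\tag{5.3}$$

**Lemma 1.** *If $s>s_*(\mu)$, there are $K,c>0$, not depending on the starting time or point, such that for the truncated system*

$$\Big\|\sum_{j=m}^{m+n-1}B_j\Big\|\le Ka^c\sqrt n,\qquad m\ge m_0,\quad n\le1/a.$$

Lemma 1 is proved in Section 6.

*Proof of Theorem 2.*

*Part 1. Localization.* Fix $T$, and choose $\gamma_1<\gamma$ for which (5.1) still holds. Put

$$m=N_a-\lceil L/(\gamma_1a)\rceil,\qquad N'=N_a+\lceil T/a\rceil.$$

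Then $am\to\infty$, so $EV(X_m)\to0$ by (3.1). Let $\tau$ be the first $n\ge m$ with $|X_n|>r$. By (3.2), $P\{\tau\le N'\}\to0$. We may therefore replace the process after time $m$ by the truncated system started from $X_m$.

Define $Z_n=X_n+av_n(X_n)-a\sum_{j=m}^{n-1}B_j$. By (5.3),

$$Z_{n+1}=Z_n+a[G_n(X_n)+\psi_n(X_n)+\zeta_n].\tag{5.4}$$

On a window of length at most $1/a$, Lemma 1 and the Menshov–Rademacher dyadic decomposition bound the norm of the largest partial sum of the $B_j$ by $KLa^{c-1/2}$. The interval $[m,N']$ consists of $O(L)$ such windows. Hence

$$\Big\|\max_{m\le n\le N'}|Z_n-X_n|\Big\|\le K(a+L^2a^{1/2+c})=o(\sqrt a).\tag{5.5}$$

*Part 2. A bound on the scale $\sqrt a$.* On $\{n<\tau\}$ we have $V(X_n)\ge c|X_n|^2$ and $|G_n(X_n)|+|V_x(X_n)|\le K|X_n|$. Expand $V$ along (5.4), and replace $V_x(Z_n)$ by $V_x(X_n)$. The resulting cross terms $K|X_n||Z_n-X_n|$ are at most $(\gamma-\gamma_1)V(X_n)+K|Z_n-X_n|^2$. This gives

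$$E_nV(Z_{n+1})\le(1-\gamma_1a)V(Z_n)+aE_nV_x'(X_n)f_2(X_n,\xi_n)+Ka|Z_n-X_n|^2+Ka^2.$$

Since $\Pi_n^*$ is Lipschitz,

$$E_n\Pi_{n+1}^*(X_{n+1})\le\Pi_n^*(X_n)-E_nV_x'(X_n)f_2(X_n,\xi_n)+Ka.$$

Choose $K_1\ge\sup|\Pi_n^*|$, and let $y_n=E[V(Z_n)+a\Pi_n^*(X_n)+K_1a;\ n<\tau]$. By the last two displays and (5.5), $y_{n+1}\le(1-\gamma_1a)y_n+Ka^2$. Also $y_m\to0$.

Fix $T_0$ and put $n_0=N_a-[T_0/a]$. For $n\ge n_0$ we have $(1-\gamma_1a)^{n-m}\le ae^{\gamma_1T_0}$. Using (5.5) once more, we get, with $U_n=X_n/\sqrt a$,

$$\limsup_{a\to0}\ \max_{n_0\le n\le N'}E[|U_n|^2;\ n<\tau]\le K,\tag{5.6}$$

where $K$ does not depend on $T_0$.

*Part 3. Linearization.* Let $W_n=\sqrt a\sum_{j=n_0}^{n-1}[f(0,\xi_j)+\zeta_j]$. By (C6), Donsker's theorem and independence, its interpolation $W^a$ converges to the Wiener process of (5.2). By (5.4),

$$U_n=U_{n_0}+a\sum_{j=n_0}^{n-1}(H+J(\xi_j))U_j+W_n+\mathcal E_n,\tag{5.7}$$

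where $\mathcal E_n$ is the sum of three terms:

- The first is $\sqrt a\sum[G_j(X_j)-(H+J(\xi_j))X_j]$. For $j<\tau$ and any $\varepsilon>0$, the bracket is at most $\varepsilon|X_j|+K_\varepsilon|X_j|^2$. By (5.6), the expected absolute sum up to $\tau$ is at most $K(T_0+T)(\varepsilon+K_\varepsilon\sqrt a)$.
- The second is the martingale $\sqrt a\sum[\psi_j(X_j)-\psi_j(0)]$. Stopped at $\tau$, it has second moment at most $K(T_0+T)a^s$.
- The third is $\sqrt a[v_n(0)-v_{n_0}(0)]-a^{-1/2}[(Z_n-X_n)-(Z_{n_0}-X_{n_0})]$, which is controlled by (5.5).

So $\max_{n_0\le n\le N'}|\mathcal E_n|\to0$ in probability.

Since $J$ is bounded, Gronwall's inequality shows that $\max|U_n|$ is bounded in probability. Then (5.7) shows that $U^a$ is tight on $[-T_0,T]$, with continuous limits. Split $a\sum J(\xi_j)U_j$ into blocks of length $[\varepsilon/a]$, and freeze $U_j$ on each block. The frozen sums tend to zero by (C5), and the error is controlled by the modulus of continuity of $U^a$. Hence $J$ may be deleted from (5.7).

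*Part 4. The limit.* Solving the remaining linear equation gives, uniformly on $[0,T]$,

$$U^a(t)=e^{H(t+T_0)}U_{n_0}+\int_{-T_0}^te^{H(t-t')}dW^a(t')+o_P(1).$$

After an integration by parts, the integral is a continuous function of $W^a$. It therefore converges to the same integral against $W$, and this tends to the stationary solution of (5.2) as $T_0\to\infty$. By (5.6), the probability that the first term exceeds $\varepsilon$ somewhere on $[0,T]$ has upper limit at most $Ke^{-\gamma T_0}/\varepsilon^2$. Let $a\to0$ and then $T_0\to\infty$ ([17], Theorem 4.2). Q.E.D.

## 6. Proof of Lemma 1

Since $\|X_{j+1}-X_j\|\le Ka$, we have $\|B_j\|\le Ka^s$. This proves the lemma when $s>1/2$. From now on $s_*(\mu)<s\le1/2$.

### 6.1. Formulation

By Section 4 we can choose $\nu\in[0,\infty)$ and $\sigma\in[0,1/2]$, with $\nu\sigma=0$, such that (4.1) and (4.3) hold and $s>(1+\nu)/(3+2\nu+2\sigma)$. Then

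$$\beta=\min\Big\{2s,\ \frac{s(1+\nu+\sigma)}{1+\nu-s}\Big\}>\frac12.\tag{6.1}$$

Fix a small $\epsilon\in(0,1/4)$ and put $\eta=a^\epsilon$. We write $y\lesssim z$ if $y\le K\eta^{-C}z$, where $K$ may depend on $\epsilon$ but $C$ may not. In particular $L\lesssim1$.

Let $S_\lambda$ be convolution with $\lambda^d\kappa(\lambda x)$, where the Fourier transform of $\kappa$ is smooth, equals 1 on $\{|\omega|\le1\}$ and vanishes off $\{|\omega|\le2\}$. Put $v^\lambda=S_\lambda v-S_{\lambda/2}v$. Its spectrum lies in $\mathcal A_\lambda=\{\lambda/2\le|\omega|\le2\lambda\}$. For bounded $s$-Hölder $v$, the standard bounds are

$$|v-S_\lambda v|+|v^\lambda|\le K\lambda^{-s},\qquad |\nabla^iS_\lambda v|+|\nabla^iv^\lambda|\le K_i\lambda^{i-s}\quad(i\ge1).\tag{6.2}$$

Set

$$\lambda_0=\eta^{-1}a^{-1/2},\qquad u_*=a^{-s/(1+\nu-s)},\qquad \Lambda=u_*/a\le a^{-2}.$$

Let $\lambda$ range over $2\lambda_0,4\lambda_0,\dots$. Then $B_j=B_j^0+\sum_\lambda B_j^\lambda$, where $B_j^0$ and $B_j^\lambda$ are defined like $B_j$, with $S_{\lambda_0}v_{j+1}$ and $v_{j+1}^\lambda$ in place of $v_{j+1}$. By (6.2),

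$$\|B_j^0\|\lesssim a^{(1+s)/2},\qquad \|B_j^\lambda\|\le K\lambda^{-s}\min(1,a\lambda).\tag{6.3}$$

The number of steps allowed for damping frequency $\lambda$ is

$$k_\lambda=2+\lceil\eta^{-1}\max\{(a\lambda)^{-2},(a\lambda)^\nu\}\rceil\quad(\lambda\le\Lambda),\qquad k_\lambda=2\quad(\lambda>\Lambda).$$

Since $u_*^\nu\le a^{-s}$, we have $k_\lambda\le1/a$.

Let $\mathcal G_m$ be generated by *all* the $\xi_i$ and by the $\zeta_i$ with $i<m$. Given $\mathcal G_m$, the functions $h_j,v_j,\psi_j$ are nonrandom. We shall bound

$$b_\lambda=\sup_{j\ge m_0+k_\lambda-1}\big\|E[B_j^\lambda\mid\mathcal G_{j+1-k_\lambda}]\big\|.$$

### 6.2. Damping along a slowly distorting recursion

**Lemma 2.** *Let $\lambda_0<\lambda\le\Lambda$ and $k\in\{k_\lambda-1,k_\lambda\}$. Let $p_0,\dots,p_{k-1}$ be nonrandom smooth maps with*

$$|p_j|\le K,\qquad ak\,|\nabla^ip_j|\le K_i\eta^i\lambda^{i-1}\quad(i\ge1),$$

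*and let $x_{j+1}=x_j+ap_j(x_j)+a\zeta_j$. If $w$ is bounded, with spectrum in $\mathcal A_\lambda$, then $|Ew(x_k)|\le Ka^2\sup|w|$ for every $x_0$.*

*Proof.* Multiply the state by $\lambda$. The recursion becomes

$$x_{j+1}=x_j+\phi_j(x_j)+a\lambda\zeta_j,\qquad |\nabla^i\phi_j|\le K_i\eta^i/k,$$

and $w$ has spectrum in $\mathcal A_1$. Fix a Schwartz function $\mathcal K$ whose Fourier transform equals 1 on $\mathcal A_1$ and is supported in $\mathcal A=\{1/4\le|\omega|\le4\}$. Then $w=\mathcal K*w$.

*Part 1. The flow.* Fix the values of the $\zeta$'s, and let $\Psi$ be a composition of consecutive steps. We claim that

$$|\nabla\Psi-I|\le K\eta,\qquad |\nabla^i\Psi|\le K_i\eta^i\quad(i\ge2).\tag{6.4}$$

The first bound follows from the chain rule. For the second, use induction on $i$. One more step multiplies $\nabla^i\Psi$ by $I+\nabla\phi_j$, and adds finitely many terms $\nabla^q\phi_j(\nabla^{i_1}\Psi,\dots,\nabla^{i_q}\Psi)$ with $q\ge2$ and $i_1+\dots+i_q=i$. Each such term is

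$$O\Big(k^{-1}\eta^q\prod_l\eta^{i_l-1}\Big)=O(\eta^i/k).$$

There are at most $k$ steps, so (6.4) holds. In particular $\Psi$ is a diffeomorphism of $\mathbb R^d$.

*Part 2. The spectrum stays in $\mathcal A$.* Fix $y$ and an integer $N$. Write $\Psi(\Psi^{-1}(y)+x)-y=x+\varrho(x)$. By (6.4), $|\varrho(x)|\le K\eta|x|\le|x|/2$. The Taylor polynomial $P$ of $\varrho$ at $0$, of degree $N-1$, satisfies $|\varrho(x)-P(x)|\le K\eta^N|x|^N$. Since $\mathcal K$ and its derivatives decay rapidly, Taylor's formula gives

$$\mathcal K(x+\varrho(x))=\sum_{|\alpha|<N}\frac{P(x)^\alpha}{\alpha!}\,\partial^\alpha\mathcal K(x)+O\big(\eta^N(1+|x|)^{-d}\big).$$

Neither differentiation nor multiplication by a polynomial enlarges the spectrum. So the sum has spectrum in $\mathcal A$. It follows that the part of $\mathcal K(\Psi(\cdot)-y)$ with spectrum outside $\mathcal A$ has $L^2(dx)$ norm at most $K_N\eta^N$.

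By Minkowski's inequality, the same is true of each function $w_j(x)=E[\mathcal K(x_k-y)\mid x_j=x]$.

*Part 3. Contraction in $L^2(dx)$.* We have $w_j(x)=Ew_{j+1}(x+\phi_j(x)+a\lambda\zeta_j)$. By (4.3), $|\hat\mu(a\lambda\omega)|\le1-\Delta$ on $\mathcal A$, where $k\Delta\ge c/\eta$. The map $x\mapsto x+\phi_j(x)$ has Jacobian determinant at least $1-K\eta/k$. Plancherel's theorem and Part 2 now give

$$|w_j|_{L^2}\le(1+K\eta/k)\big[(1-\Delta)|w_{j+1}|_{L^2}+K_N\eta^N\big].$$

Hence $|w_0|_{L^2}\le Ke^{-c/\eta}+K_Nk\eta^N$. As $N$ is arbitrary, this is smaller than any fixed power of $a$.

*Part 4. Return to the supremum norm.* By (6.4), $|\nabla w_0|\le K$. Therefore $\sup|w_0|\le K|w_0|_{L^2}^{2/(d+2)}$, and $|E\mathcal K(x_k-y)|\le Ka^{4d+2}$ for all $x_0$ and $y$. Now

$$|Ew(x_k)|\le\sup|w|\int|E\mathcal K(x_k-y)|\,dy.$$

The region $|y-x_0|\le a^{-4}$ contributes at most $Ka^2$ to the integral. The rest contributes at most $Ka^2+KP\{|x_k-x_0|>a^{-4}/2\}$. This is $O(a^2)$, because $E|x_k-x_0|\le Kka\lambda\le Ka^{-2}$. Q.E.D.

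### 6.3. Frequencies above $1/a$

**Lemma 3.** $\sum_{\lambda>1/a}b_\lambda\lesssim a^\beta$.

*Proof.* Put $u=a\lambda$, $m=j+1-k_\lambda$ and $w=v_{j+1}^\lambda$. It suffices to bound $E[w(X_i)\mid\mathcal G_m]$ for $i=j$ and $i=j+1$.

Averaging over the last step $\zeta_{i-1}$ replaces $w$ by $\bar w(x)=\int w(x+az)\mu(dz)$. Write $w=\mathcal K_\lambda*w$ with $\mathcal K_\lambda(x)=\lambda^d\mathcal K(\lambda x)$. Since $\int\mathcal K=0$, (4.1) gives

$$\sup|\bar w|\le\sup|w|\int|\mathcal K_\lambda(y)|\,\|\mu(\cdot+y/a)-\mu\|_{TV}\,dy\le K\lambda^{-s}u^{-\sigma}.\tag{6.5}$$

Also $\bar w=\mathcal K_\lambda*\bar w$, so $\sup|\nabla\bar w|\le K\lambda\sup|\bar w|$.

For $\lambda>\Lambda$ we use (6.5) alone. These frequencies contribute at most $Ka^su_*^{-s-\sigma}\le Ka^\beta$.

For $1/a<\lambda\le\Lambda$, put

$$q=k_\lambda a\lambda^{1-s}\eta^{-s}\lesssim a^su^{1+\nu-s}.$$

We claim that

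$$|E[w(X_i)\mid\mathcal G_m]|\le K(q\lambda^{-s}u^{-\sigma}+a^2).\tag{6.6}$$

If $q>1$, this follows from (6.5). If $q\le1$, let $p_l=S_{\eta\lambda}h_l$. By (6.2), these maps satisfy the hypotheses of Lemma 2. Run the recursion of that lemma from $x_m=X_m$, with the same $\zeta_l$ as $X$.

Since $|h_l-p_l|\le K(\eta\lambda)^{-s}$ and $ak_\lambda|\nabla p_l|\le K\eta$, Gronwall's inequality gives

$$|X_i-x_i|\le Kak_\lambda(\eta\lambda)^{-s}=Kq/\lambda.$$

The difference $X_i-x_i$ does not involve $\zeta_{i-1}$. Averaging over $\zeta_{i-1}$ first, we get

$$|E[w(X_i)-w(x_i)\mid\mathcal G_m]|\le K(q/\lambda)\sup|\nabla\bar w|\le Kq\lambda^{-s}u^{-\sigma}.$$

Lemma 2 bounds the term in $w(x_i)$, and (6.6) follows.

Thus $b_\lambda\lesssim a^{2s}u^{1+\nu-2s-\sigma}+a^2$. On $[1,u_*]$ a power of $u$ is largest at an endpoint, and the two endpoints give the two exponents in (6.1). There are $O(L)$ such frequencies. Q.E.D.

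### 6.4. Frequencies below $1/a$

Put $\ell_n=a\sqrt n$, and consider the statement

$$\Big\|\sum_{j=m}^{m+n-1}B_j\Big\|\lesssim\sqrt n\,\ell_n^s+na^b\qquad(m\ge m_0,\ n\le1/a).\tag{6.7}$$

It is true for $b=s$.

**Lemma 4.** *Suppose that (6.7) holds for some $b$ with $0<b\le\min(1/2,3s/2)$. Then $b_\lambda\lesssim a^{b+s/2}$ for $\lambda_0<\lambda\le1/a$.*

*Proof.* Put $k=k_\lambda$, $m=j+1-k$, $\ell=\ell_k$ and $t=ka^{1+b}$. Then $\ell,t\le1$, and

$$\lambda^{-1}\le\ell\lesssim\lambda^{-1},\qquad k\lesssim(a\lambda)^{-2},\qquad t\lesssim a^{b-1}\lambda^{-2}.\tag{6.8}$$

Let $\bar x_m=X_m$ and $\bar x_{i+1}=\bar x_i+aG_i(\bar x_i)$. Each $\bar x_i$ is measurable for both $\mathcal F_i$ and $\mathcal G_m$. By (5.3), for $m\le i\le m+k$,

$$X_i-\bar x_i=a\sum_{l=m}^{i-1}[G_l(X_l)-G_l(\bar x_l)+\psi_l(X_l)+\zeta_l+B_l]+a[v_m(X_m)-v_i(X_i)].$$

The martingale part has norm at most $K\ell$. By (6.7), the sum of the $aB_l$ has norm $\lesssim\ell^{1+s}+t$. Since $ak\le1$, Gronwall's inequality gives

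$$\delta:=\max_i\|X_i-\bar x_i\|\lesssim\ell+t.$$

Define the frozen process

$$\tilde X_i=\bar x_i+a\sum_{l=m}^{i-1}[\psi_l(\bar x_l)+\zeta_l]+a[v_m(X_m)-v_i(\bar x_i)],$$

and put $D_i=X_i-\tilde X_i$. Subtract the two formulas. The $\psi_l(X_l)-\psi_l(\bar x_l)$ are martingale differences of norm at most $K\delta^s$. Using $a\le\ell$ and $\ell t^s\le\ell^{1+s}+t$, we get

$$\|D_i\|\lesssim ak\delta+\ell\delta^s+\ell^{1+s}+t\lesssim ak\ell+\ell^{1+s}+t.\tag{6.9}$$

Next,

$$D_{i+1}-D_i=a[h_i(X_i)-h_i(\bar x_i)+v_{i+1}(\bar x_{i+1})-v_{i+1}(\bar x_i)],$$

so that

$$\|D_{i+1}-D_i\|\le Ka(\delta^s+a^s)\lesssim a(\ell^s+t\ell^{s-1}).\tag{6.10}$$

Let $w=v_{j+1}^\lambda$ and $\tilde B=w(\tilde X_{j+1})-w(\tilde X_j)$. Each $\tilde X_i$ is a $\mathcal G_m$-measurable vector plus $a\sum_{l=m}^{i-1}\zeta_l$. Lemma 2, with all $p_l=0$, gives $|E[\tilde B\mid\mathcal G_m]|\le Ka^2$.

Adding and subtracting $w(\tilde X_{j+1}+D_j)$, and using (6.2), we find

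$$|B_j^\lambda-\tilde B|\le K\lambda^{1-s}|D_{j+1}-D_j|+K\lambda^{2-s}|D_j|\,|\tilde X_{j+1}-\tilde X_j|.$$

Here $|\tilde X_{j+1}-\tilde X_j|\le Ka(1+|\zeta_j|)$, and $\zeta_j$ is independent of $D_j$. By (6.8)–(6.10),

$$\|B_j^\lambda-\tilde B\|\lesssim a\lambda^{1-2s}+\lambda^{-1-s}+a^b\lambda^{-s}\le a^{2s}+a^{(1+s)/2}+a^{b+s/2}.$$

The last step uses $a^{-1/2}\le\lambda\le1/a$ and $s\le1/2$. By the restriction on $b$, the third term is the largest. Q.E.D.

### 6.5. Summation

The variables $B_j^\lambda-E[B_j^\lambda\mid\mathcal G_{j+1-k_\lambda}]$ are orthogonal when their indices differ by $k_\lambda$ or more. At most $\min(n,k_\lambda)$ terms of a sum of length $n$ have $j+1-k_\lambda<m_0$, and we bound those directly. By (6.3),

$$\Big\|\sum_{j=m}^{m+n-1}B_j^\lambda\Big\|\le K\sqrt{n\min(n,k_\lambda)}\;\lambda^{-s}\min(1,a\lambda)+nb_\lambda.$$

For $\lambda\le1/a$ the first term is $\lesssim\sqrt n\,\lambda^{-s}\min(1,\ell_n\lambda)$, and these add up to $\lesssim\sqrt n\,\ell_n^s$. For $\lambda>1/a$ the first terms add up to $\lesssim\sqrt n\,a^su_*^{\nu/2}$. So, under the hypothesis of Lemma 4, Lemmas 3 and 4 and (6.3) give

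$$\Big\|\sum_{j=m}^{m+n-1}B_j\Big\|\lesssim\sqrt n\,(\ell_n^s+a^su_*^{\nu/2})+n(a^{b+s/2}+a^\beta).\tag{6.11}$$

If $s>1/3$, take $b=s$. Then $b+s/2>1/2$.

If $s\le1/3$, then $\sigma>0$ and $\nu=0$. In this case (6.11) with $b=s$ shows that (6.7) holds with $b=3s/2$. Apply (6.11) again with this $b$. Then $b+s/2=2s>1/2$.

In both cases $\ell_n^s+a^su_*^{\nu/2}\le2a^{s/2}$ and $n\le\sqrt{n/a}$. Hence the right side of (6.11) is at most $4\sqrt n\,a^{c_1}$, with $c_1>0$ independent of $\epsilon$. Taking $\epsilon$ small proves Lemma 1. Q.E.D.

## 7. The Exponent Cannot Be Lowered

**Theorem 3.** *Let $\Sigma$ be nonsingular. Suppose that either $\sigma(\mu)=1/2$, or*

$$\limsup_{|u|\to\infty}|u|^{\sigma'}|\hat\mu(u)|>0\quad\text{for every }\sigma'>\sigma(\mu).\tag{7.1}$$

*Let $0<s<s_*(\mu)$. Then there are a bounded $f$ and a 1-dependent, nonstationary sequence $\{\xi_n\}$, neither depending on $a$, with the following properties. With $g(x)=-x$ and $f_2=0$, conditions (C1)–(C6) hold with exponent $s$. But for no choice of $N_a$ does $U^a$ converge to the stationary solution of (5.2).*

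By Section 4(ii), every law with an atom satisfies (7.1).

*Proof.* The noise will simulate a small travelling wave at a frequency which $\mu$ damps poorly.

*Part 1. Parameters.* We choose gains $a_j\to0$, vectors $u_j$ with $\inf|u_j|>0$, and numbers $\Delta_j\in(0,1]$. Dropping the index, write

$$\rho=|\hat\mu(u)|,\qquad \lambda=|u|/a,\qquad A=\lambda^{-s},\qquad F=|u|A.$$

We require

$$1-\rho\le\Delta,\qquad F/\Delta\to0,\qquad AF\rho/(\Delta\sqrt a)\to\infty.\tag{7.2}$$

These imply $F\to0$ and $\sqrt a=o(A\rho)$.

If $s<1/4$, fix any $u\ne0$ with $\hat\mu(u)\ne0$, and take $\Delta=1$. Then $AF$ is of order $a^{2s}$, and (7.2) holds for any $a_j\to0$.

If $s\ge1/4$, then (7.1) is in force. There are $\nu',\sigma'\ge0$ with $s<(1+\nu')/(3+2\nu'+2\sigma')$, and vectors with $|u_j|\to\infty$, such that

$$1-\rho\le|u|^{-\nu'},\qquad \rho\ge c|u|^{-\sigma'}.$$

Indeed, if $\nu(\mu)>0$, take $\nu'$ below $\nu(\mu)$ and close enough to it, and $\sigma'=0$. Otherwise take $\nu'=0$ and $\sigma'$ just above $\sigma(\mu)$. Put

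$$\Delta=|u|^{-\nu'},\qquad A=|u|^{-1-\nu'}/\log|u|,\qquad a=|u|A^{1/s}.$$

Then $a\to0$ and $F/\Delta=1/\log|u|$. Apart from logarithms, the last quantity in (7.2) is at least $|u|$ to the power $(1+\nu')/(2s)-3/2-\nu'-\sigma'$, which is positive.

Next we choose the speed $\vartheta=\vartheta_j$ of the wave. Let $z_p=\hat\mu(pu)e^{-ip\vartheta}$ for $p=1,2$. Choose $\vartheta$ so that $z_1=\rho e^{it}$, with $t$ equal to $\Delta/2$ or $\Delta$. The two choices give values of $z_2$ which differ by at least $|z_2|\Delta/2$. Hence one of them has

$$|1-z_2|\ge\Delta/8,\tag{7.3}$$

and we take that one. Since $\Delta/4\le\sin t\le|1-z_1|\le2\Delta$, we also have

$$\operatorname{Im}\frac{z_1}{1-z_1}\ge\frac{\rho}{16\Delta},\qquad\Big|\frac{z_1}{1-z_1}\Big|\le\frac{4\rho}{\Delta}.\tag{7.4}$$

Finally, pass to a subsequence so that $a_{j+1}/a_j<1/4$, $a_{j+1}/a_j\to0$, $A_i\le a_j$ for $i>j$, and $\sum1/|u|<\infty$ over the distinct values of $u_j$.

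*Part 2. The system.* Let $\kappa_n$ be i.i.d. copies of $\sum\pi\varepsilon_uu/|u|^2$. The sum is over the distinct values of $u_j$, and the $\varepsilon_u$ are independent and uniform on $\{0,1\}$. Then $\kappa_n$ is bounded, and $Ee^{iu_j'\kappa_n}=0$ for every $j$.

Let $\chi\ge0$ be smooth, not identically zero, and supported in $\{1<|x|<2\}$. Put $\xi_n=(n,\kappa_n,\kappa_{n-1})$ and

$$f(x,\xi_n)=\kappa_n-\kappa_{n-1}+\Gamma_n(x,\kappa_{n-1}),$$

$$\Gamma_n(x,\kappa)=\sum_jA_j\,\chi(x/\sqrt{a_j})\,\cos\!\big(u_j'(x/a_j-\kappa)-n\vartheta_j\big)\,\frac{u_j}{|u_j|}.$$

The terms have disjoint supports. The $j$th has size $O(\lambda_j^{-s})$ and Lipschitz constant $O(\lambda_j^{1-s})$. So $\Gamma_n$ is uniformly bounded and $s$-Hölder.

We have $E\Gamma_n(x,\kappa_{n-1})=0$ for each $x$, and therefore $v_n(x)=E\kappa_0-\kappa_{n-1}+\Gamma_n(x,\kappa_{n-1})$. Thus (C1)–(C6) hold with $V=|x|^2$, $\Pi_n=2x'v_n$ and $R=0$. Also $\|X_n\|\le K$.

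*Part 3. The mean displacement due to the wave.* Take $a=a_j$, and put

$$U_n=X_n/\sqrt a,\qquad Y_n=X_n-a\kappa_{n-1},\qquad\Theta_n=u'Y_n/a-n\vartheta.$$

Then $Y_{n+1}=Y_n+a[-X_n+\Gamma_n+\zeta_n]$. On $\{|U_n|\le4\}$ and for large $j$,

$$\Gamma_n=A\chi(U_n)\cos\Theta_n\,u/|u|+O(a),$$

with no error term where $\chi(U_n)\ne0$.

Write $\langle y_n\rangle=a\sum Ey_n$, the sum being over $N_a\le n<N_a+[1/a]$. Define

$$I_0=\langle\chi(U_n)^2\rangle,\qquad I_1=\langle\chi(U_n)e^{i\Theta_n}\rangle,\qquad I_2=\langle\chi(U_n)^2e^{2i\Theta_n}\rangle.$$

Where $\chi(U_n)\ne0$,

$$\Theta_{n+1}=\Theta_n+F\chi(U_n)\cos\Theta_n-u'X_n+u'\zeta_n-\vartheta,$$

and $|u'X_n|\le2|u|\sqrt a=o(F)$.

In $I_1$ and $I_2$, shift the index by one and then replace $U_{n+1}$ by $U_n$. This costs $O(\sqrt a)$, which is $o(F\rho)$. Average over $\zeta_n$, and use $2e^{i\Theta}\cos\Theta=1+e^{2i\Theta}$. We obtain

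$$I_2=z_2I_2+O(F),\qquad I_1=z_1\Big[I_1+\frac{iF}2(I_0+I_2)+o(F)\Big].$$

By (7.2) and (7.3), $I_2\to0$. Then (7.4) gives

$$|\operatorname{Re}I_1|\ge\frac{F\rho}{32\Delta}\,(I_0-o(1)).\tag{7.5}$$

*Part 4. Conclusion.* Let $\varphi_0$ be smooth, supported in $\{|x|\le3\}$ and equal to 1 on $\{|x|\le5/2\}$. Put $\varphi(x)=\varphi_0(x)\,u'x/|u|$. By Taylor's formula,

$$E\varphi(Y_{n+1}/\sqrt a)-E\varphi(Y_n/\sqrt a)=\sqrt a\,A\,E[\chi(U_n)\cos\Theta_n]+O(a).$$

Sum over $[1/a]$ steps. Since $\varphi$ is bounded, $A\operatorname{Re}I_1=O(\sqrt a)$. Together with (7.2) and (7.5), this forces $I_0\to0$.

Convergence to the stationary solution of (5.2) would give $I_0\to E\chi(U(0))^2$. That limit is positive, because $\Sigma$ is nonsingular. Q.E.D.

## 8. Examples

Let $d=1$. For each law below, both Theorem 2 and Theorem 3 apply, so $s_*$ is the exact critical exponent.

First let $\mu$ have atoms $z_1,\dots,z_M$, $M\ge3$, with positive weights $p_i$. Put $\alpha_i=(z_i-z_1)/(z_2-z_1)$, and let

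$$\omega=\limsup_{q\to\infty}\frac{-\log\max_i\operatorname{dist}(q\alpha_i,\mathbb Z)}{\log q},$$

where $q$ runs over the integers. This is the exponent of simultaneous rational approximation of $(\alpha_3,\dots,\alpha_M)$.

**Corollary.** *For this law, $s_*=(1+2\omega)/(3+4\omega)$, read as $1/2$ if $\omega=\infty$. In particular:*

- *$s_*=M/(3M-2)$ for Lebesgue almost every $(\alpha_3,\dots,\alpha_M)$;*
- *for $M=3$, $s_*=3/7$ if $\alpha_3$ is algebraic and irrational, and $s_*=1/2$ if $\alpha_3$ is rational or a Liouville number.*

*Proof.* We have

$$1-|\hat\mu(u)|^2=\sum_{i,l}p_ip_l\big(1-\cos u(z_i-z_l)\big).$$

This lies between two constant multiples of $\max_i\operatorname{dist}(t\alpha_i,\mathbb Z)^2$, where $t=u(z_2-z_1)/2\pi$. Since $\alpha_2=1$, replacing $t$ by the nearest integer increases the maximum by at most a constant factor. Hence $\nu(\mu)=2\omega$. Also $\sigma(\mu)=0$.

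Dirichlet's theorem gives $\omega\ge1/(M-2)$, and the Borel–Cantelli lemma gives equality almost everywhere. For $M=3$ and algebraic irrational $\alpha_3$, Roth's theorem [18] says that $\omega=1$. For rational and Liouville $\alpha_3$, $\omega=\infty$ by definition. Q.E.D.

The other entries of the table in Section 1 are obtained as follows.

- For a lattice law, $|\hat\mu|$ is periodic, so $\nu=\infty$.
- If $\mu$ has an atom and a nonzero absolutely continuous part, then $\sigma=0$, and $\nu=0$ by the Riemann–Lebesgue lemma.
- A gamma density of shape $\sigma<1/2$ is decreasing on its support and has mass $O(h^\sigma)$ within distance $h$ of its endpoint, so (4.1) holds. At unit scale $|\hat\mu(u)|=(1+u^2)^{-\sigma/2}$, which gives $\sigma(\mu)=\sigma$ and (7.1).
- A Gaussian law has $\sigma(\mu)=1/2$.

For laws which satisfy neither alternative of Theorem 3, such as singular laws with polynomial Fourier decay, Theorem 2 remains valid, but we do not claim that $s_*$ is optimal.

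## REFERENCES

[1] H.J. Kushner, Hai Huang, "Asymptotic properties of stochastic approximations with constant coefficients", LCDS TR 79-2, Brown University, 1979; SIAM J. Control Optim., 19 (1981), pp. 87–105. Numbering refers to the report.

[2] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[3] G. Fort, "Central limit theorems for stochastic approximation with controlled Markov chain dynamics", ESAIM Probab. Stat., 19 (2015); arXiv:1309.3116.

[4] J.A. Bucklew, T.G. Kurtz, W.A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms", IEEE Trans. Inform. Theory, 39 (1993).

[5] H.J. Kushner, G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[6] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S.T. Maguluri, "Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds", arXiv:2602.13960.

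[7] Y. Zhang, Q. Xie, "Steady-state convergence of stochastic approximation", arXiv:2609.14922.

[8] J. Keslin, W.B. Wu, "Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference", arXiv:2610.14567.

[9] M.I. Gordin, "The central limit theorem for stationary processes", Dokl. Akad. Nauk SSSR, 188 (1969).

[10] N. Fournier, J. Printems, "Absolute continuity for some one-dimensional processes", Bernoulli, 16 (2010).

[11] M. Romito, "A simple method for the existence of a density for stochastic evolutions with rough coefficients", arXiv:1707.05042.

[12] M. Röckner, L. Xie, "Averaging principle and normal deviations for multiscale stochastic systems", arXiv:2008.04822.

[13] J. Angst, G. Poly, "A weak Cramér condition and application to Edgeworth expansions", Electron. J. Probab., 22 (2017).

[14] S.G. Bobkov, "Central limit theorem and Diophantine approximations", J. Theoret. Probab., 31 (2018).

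[15] K.M. Jansons, G.D. Lythe, "Stochastic Stokes drift", Phys. Rev. Lett., 81 (1998).

[16] S. Alinhac, "Paracomposition et opérateurs paradifférentiels", Comm. Partial Differential Equations, 11 (1986).

[17] P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968.

[18] K.F. Roth, "Rational approximations to algebraic numbers", Mathematika, 2 (1955).
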